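# How Many Powers Can the Elastic Net Afford? A Reverse Oracle Inequality for Convex Loss Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study elastic net series estimators built from $1,x,\dots,x^p$ on $[-1,1]$ and ask how their accuracy depends on $p$ when the penalties are chosen as well as possible. For Hölder targets of order $r>1/2$ and $p=n^\gamma$, the best attainable excess risk is $n^{-2r\min\{\gamma,\,1/(2r+1),\,(1-\gamma)_+\}}$ up to logarithmic factors, under both quadratic and logistic loss. For every $p\ge n$ it is exactly of order $(\log n)^{-2r}$. Thus superfluous powers cause damage that no tuning can repair. The lower bounds rest on a finite sample inequality which says that a penalized fit with large coefficients must itself be large. It holds for a wide class of convex losses, simultaneously for all tuning parameters. We also show that shrinking the covariate by any fixed factor restores the minimax rate, however large $p$ is.

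## 1 Introduction

A common way of allowing for non-linearity in a regression is to include powers of a covariate. Classical series theory requires their number to grow slowly with the sample size (Newey, 1997). Penalized methods such as the Lasso and the elastic net of Zou and Hastie (2005) appear to lift this requirement, since their oracle inequalities depend on the number $p$ of candidate terms only through $\log p$.

Caner and Kock (2013) prove such an inequality for the elastic net with convex loss. Their working example is the dictionary of powers on $[-1,1]$ with a Hölder target of order $r>1/2$. Their Corollary 4 gives the rate $(\log n\log p/n)^{2r/(2r+1)}$, provided a restricted eigenvalue stays away from zero. For the powers up to degree $m$, the Chebyshev polynomial shows that this eigenvalue is at most $2^{1-m}$. That does not settle how the estimator behaves, because correlated designs can permit fast prediction rates with unusually small penalties (Dalalyan, Hebiri and Lederer, 2017). We therefore ask: *if the penalties may be chosen freely, how many powers can be included?*

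Existing lower bounds do not answer this question. Those of Zhang, Wainwright and Jordan (2017), Bellec (2018) and Pathak and Ma (2024) concern in-sample or coefficient error in linear models, whereas the failure found here occurs between the observations. Kolesár, Müller and Roelsgaard (2023) show that sparsity is sensitive to the choice of basis.

The closest results come from approximation theory. A polynomial of degree $p$ that is bounded at $n$ equispaced points can be as large as $e^{cp^2/n}$ (Coppersmith and Rivlin, 1992). Platte, Trefethen and Kuijlaars (2011) deduce that rapidly convergent methods are ill-conditioned, and Xu and Zhang (2024) extend this to random designs. These are statements about worst-case perturbations of the data. Yang (2026) shows that bounded polynomials of degree near $n$ cannot fit random signs. Wein and Wojtowytsch (2026) study interpolants with minimal monomial coefficients for noiseless data. We know of no earlier result that determines the risk of the tuned estimator as a function of $p$.

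Our contributions are the following.

1. We prove a reverse oracle inequality. Whatever its tuning, the elastic net approximates the target essentially no better than a polynomial of degree $C\max(1,n/p)\log n$. Quadratic, quantile, Huber, logistic and hinge losses are covered.
2. We deduce that for $p\ge n$ a polynomial rate is possible only if the target is analytic.
3. For quadratic and logistic loss we obtain the following rates over Hölder balls.

| Number of powers | Best attainable excess risk |
|---|---|
| $p\le n^{1/(2r+1)}$ | $p^{-2r}$ |
| $n^{1/(2r+1)}<p\le n^{2r/(2r+1)}$ | $n^{-2r/(2r+1)}$, up to logarithms |
| $n^{2r/(2r+1)}<p<n$ | $(p/n)^{2r}$, up to logarithms |
| $p\ge n$ | $(\log n)^{-2r}$ |

4. We show that the deterioration disappears if $x^j$ is replaced by $(ax)^j$ for any fixed $0<a<1$.

Section 2 describes the setting and Section 3 states the reverse oracle inequality. Section 4 derives the rates and Section 5 concludes. All proofs are in the Appendix.

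## 2 Setup and notation

Let $(X_i,Y_i)_{i=1}^n$ be i.i.d. and let $f_\beta(x)=\sum_{j=0}^p\beta_jx^j$, where $p\ge1$. For a loss $\rho_f$, write $P_n\rho_f$ and $P\rho_f$ for the empirical and population risks. We use $\|\beta\|_s$ for the $\ell_s$-norm, $\|f\|$ for the $L_2(P)$-norm, and $\|f\|_{L^1}=\int_{-1}^1|f|$. The $\ell_1$-norm of the coefficients of a polynomial $q$ is $[q]_1$. Positive constants $c,C$ may change from line to line and never depend on $n$ or $p$.

### 2.1 The elastic net

For $\lambda_1,\lambda_2\ge0$, not both zero, the estimator is $\hat f=f_{\hat\beta}$, where
$$\hat\beta\in\operatorname*{argmin}_{\beta\in\mathbb R^{p+1}}\big\{P_n\rho_{f_\beta}+\lambda_1\|\beta\|_1+\lambda_2\|\beta\|_2^2\big\}.$$
Our lower bounds use only one of its properties.

**Definition.** A vector $\beta$ is *undominated* if there is no $\beta'$ such that $P_n\rho_{f_{\beta'}}\le P_n\rho_{f_\beta}$ and $\|\beta'\|_s<\|\beta\|_s$ for all $1\le s\le\infty$.

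Every Lasso, ridge or elastic net solution is undominated, also when the minimization is restricted to an $\ell_1$-ball. So is every empirical risk minimizer of smallest $\ell_s$-norm.

### 2.2 Assumptions

**Assumption 1.** $X_1$ has a continuous, strictly positive density $w$ on $[-1,1]$.

**Assumption 2.** One of the following holds.

* *Regression.* The loss is $\rho_f(x,y)=\rho(y-f(x))$, where $\rho$ is convex, $\rho(0)=0$ and, for some $\kappa\ge1$,
$$\kappa^{-1}\min(1,|u|^\kappa)\le\rho(u)\le\kappa(1+|u|)^\kappa.$$
Moreover $E|Y_1|\le\kappa$, and $Y_1$ has a conditional density given $X_1$ that is bounded by $\kappa$.
* *Binary response.* We have $Y_1\in\{-1,1\}$ and $\rho_f(x,y)=\rho(yf(x))$, where $\rho$ is convex, non-increasing and Lipschitz, with negative right derivative at $0$. The function $P(Y_1=1\mid X_1=x)$ is continuous on $[-1,1]$ with values in $(0,1)$.

In Section 3 the constants depend only on $\rho$, $\kappa$, and the bounds and moduli of continuity of $w$ and $P(Y_1=\pm1\mid X_1=\cdot)$.

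## 3 A Reverse Oracle Inequality

A polynomial can have huge coefficients and still be bounded on $[-1,1]$. Approximating a non-analytic target requires exactly this kind of cancellation. Our main result limits how much of it a penalized fit can have.

**Theorem 1.** *Under Assumptions 1 and 2 there are $c,C>0$ such that, with probability at least $1-C/n$, every undominated $\beta$ with $\min(1,p/n)\log\|\beta\|_\infty\ge C\log n$ satisfies*
$$\|f_\beta\|_{L^1}\ \ge\ \|\beta\|_\infty^{\,c\min(1,p/n)}.$$

We make three remarks.

1. A single event serves all tuning parameters. They may be chosen by cross-validation, by an information criterion, or by an oracle who knows the target.

2. The mechanism is as follows. A bounded polynomial of degree $p$ with coefficients of size $e^L$ can oscillate with frequency about $L/\sqrt{d(d+L/p)}$ at distance $d$ from an endpoint. This exceeds the density of the data over the outermost $k\asymp L\min(1,p/n)$ observations. The loss does not see the gaps between observations, so an undominated fit also reproduces the noise somewhat further inside. No bounded polynomial can do so, and the fit must reach size $e^{ck}$. When $L\asymp p\le n$, this is the Coppersmith–Rivlin scale.

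3. Comparing an equilibrium density with a sampling density is the idea behind Rakhmanov (2007) and Beurling's interpolation theorem. Our construction of interpolants from subharmonic weights follows the approach of Berndtsson and Ortega-Cerdà (1995).

Let $\mathcal A_m(f)$ be the distance in $L^1[-\frac12,\frac12]$ from $f$ to the polynomials of degree at most $m$.

**Corollary 1.** *Let Assumptions 1 and 2 hold, and put $M=\lceil C\max(1,n/p)\log n\rceil$ with $C$ large enough.*

*a) With probability at least $1-C/n$, every undominated $\beta$ and every $f^0$ with $\|f^0\|_{L^1}\le n/2$ satisfy*
$$\|f_\beta-f^0\|_{L^1}\ge\mathcal A_{3M}(f^0)-e^{-M}.$$

*b) Fix the distribution of the data and let $p\ge n$. Suppose that a sequence of undominated estimators satisfies $\|\hat f-f^0\|_{L^1}=O_P(n^{-\alpha})$ for some $\alpha>0$. Then $f^0$ agrees almost everywhere with a real-analytic function on $(-1,1)$.*

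The degree $3M$ decreases as $p$ grows towards $n$. In this range, enlarging the dictionary lowers the resolution that the estimator can use.

## 4 Econometric Examples

Let $f^0$ belong to the unit ball $\mathcal H_r$ of the Hölder space of order $r>1/2$ on $[-1,1]$, and let $\Xi(f)=P\rho_f-P\rho_{f^0}$ be the excess risk. Put $\psi(u)=u^2$ for $|u|\le1$ and $\psi(u)=2|u|-1$ otherwise.

### 4.1 Quadratic loss

Let $Y_1$ given $X_1$ be $N(f^0(X_1),1)$ and let $\rho(u)=u^2$. Then $\Xi(f)=\|f-f^0\|^2$.

### 4.2 Logistic regression

Let $P(Y_1=1\mid X_1=x)=1/(1+e^{-f^0(x)})$ and $\rho(u)=\log(1+e^{-u})$. The conditional risk is convex and Lipschitz in $f(x)$. Within distance one of its minimizer $f^0(x)$, its second derivative lies between two positive constants. Hence $\Xi(f)\asymp P\psi(f-f^0)$.

### 4.3 Rates for the series estimator

Both models satisfy Assumption 2 uniformly over $\mathcal H_r$. In both, Jensen's inequality gives
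$$\Xi(f)\ge c\min\{1,\|f-f^0\|_{L^1}^2\}.\tag{1}$$
Define
$$m_{n,p}=\min\big\{p,\ n^{1/(2r+1)},\ \max(1,n/p)\log n\big\}.$$

**Theorem 2.** *Consider either model under Assumption 1, with any sequence $p=p_n$.*

*a) For all large $n$, every undominated estimator satisfies*
$$\sup_{f^0\in\mathcal H_r}P\big(\Xi(\hat f)\ge c\,m_{n,p}^{-2r}\big)\ge\tfrac12 .$$
*This includes the elastic net with any data-driven tuning.*

*b) There is a deterministic $\lambda_1$ such that, for any $0\le\lambda_2\le\lambda_1^2$ and uniformly over $\mathcal H_r$,*
$$\Xi(\hat f)=O_P\big(m_{n,p}^{-2r}(\log n)^{6r}\big).$$
*The factor $(\log n)^{6r}$ can be omitted if $p\le n^{1/(2r+1)}$ or $p\ge n$.*

*c) Fix $0<a<1$ and use the dictionary $(ax)^j$, $0\le j\le p$, where $p\ge n^{1/(2r+1)}$. There is a deterministic $\lambda_1$ such that, for any $0\le\lambda_2\le\lambda_1^2$ and uniformly over $\mathcal H_r$, we have $\Xi(\hat f)=O_P(n^{-2r/(2r+1)})$.*

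Parts a) and b) give the table in the Introduction. The polynomial rates use $\lambda_1=e^{-3m}$, where $m$ is the degree one wishes to resolve. Such small penalties are needed. If $\lambda_1$ is only polynomially small in $n$, then $\|\hat\beta\|_1$ is polynomially bounded, and the truncation argument of Corollary 1 gives a logarithmic lower bound for every $p$.

Related facts are known for analytic kernels, which approximate slowly at polynomial norm (Smale and Zhou, 2003) but can benefit from exponentially small penalties (Lin and Reimherr, 2024). Theorem 2 shows when this remedy works for powers and when it fails.

## 5 Conclusion

When $p=n^\gamma$, the elastic net on the powers of a covariate in $[-1,1]$ can attain the minimax exponent exactly when $1/(2r+1)\le\gamma\le2r/(2r+1)$. With $n$ or more powers, every tuning is logarithmically slow. The cause is that the support reaches the boundary of the unit disc, and a fixed rescaling removes it. We have not determined the exact logarithmic factors for $n^{1/(2r+1)}<p<n$. The case of several covariates also remains open.

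## Appendix

We may assume throughout that $n$ exceeds a large constant. We write $\mathbb D$ for the open unit disc and $B(z,t)$ for the disc with centre $z$ and radius $t$. The Riesz measure of $u$ is $\Delta u/(2\pi)$.

A polynomial $q$ of degree at most $m$ satisfies, with suprema over $[-1,1]$,
$$\sup|q|^2\le\tfrac{(m+1)^2}{2}\int_{-1}^1q^2,\qquad \sup|q|\le(m+1)^2\|q\|_{L^1},\qquad [q]_1\le e^{2m}\sup|q|.\tag{2}$$
The first bound follows from the Legendre expansion and implies the second. The third follows from Cauchy's estimates and Bernstein's bound $|q|\le(1+\sqrt2)^m\sup|q|$ on the unit circle.

We also use the Ohsawa–Takegoshi theorem, in the form given by Ohsawa (1988). If $\varphi$ is subharmonic on $\mathbb C$ and $\varphi(z_0)>-\infty$, there is an entire $F$ with
$$F(z_0)=1,\qquad\int_{\mathbb C}\frac{|F|^2e^{-\varphi}}{(1+|z-z_0|^2)^2}\,dA\le Ce^{-\varphi(z_0)},\tag{3}$$
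where $C$ is an absolute constant.

### Nodes

In regression, let $\mathcal Z=\{X_1,\dots,X_n\}$ and $\sigma=nw$. For a binary response, let $\mathcal Z$ consist of the design points whose right-hand neighbour has the opposite label, and let $\sigma=nwv$, where $v(x)=2P(Y_1=1\mid x)P(Y_1=-1\mid x)$. We call the elements of $\mathcal Z$ *nodes*. Put $\bar\sigma=\max\sigma$ and $\underline\sigma=\min\sigma$. Both are of order $n$.

**Lemma 1.** *For each $\xi>0$ the following hold with probability at least $1-C_\xi/n$.*

*(N1) The points $-1,X_1,\dots,X_n,1$ are at least $n^{-3}$ apart.*

*(N2) Every interval $J\subseteq[-1,1]$ satisfies $|\#(\mathcal Z\cap J)-\int_J\sigma|\le\xi n|J|+C_\xi\log n$.*

*(N3) For all real $x$ and $0<h\le1$, we have $\sum'_{\zeta\in\mathcal Z}\log^+(h/|x-\zeta|)\le C(nh+\log n)$. The prime omits one node nearest to $x$, and $C$ does not depend on $\xi$.*

*Proof.* (N1) is a union bound.

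For (N2) it suffices to treat intervals with endpoints in $n^{-1}\mathbb Z$. For $g=1$ and $g=v$, Bernstein's inequality and a union bound give
$$\Big|\sum_{X_i\in J}g(X_i)-n\int_Jgw\Big|\le C\big(\sqrt{n|J|\log n}+\log n\big).$$
This settles regression and shows that all gaps in the design are $O(\log n/n)$. For a binary response, condition on the design and let $N_J$ be the number of design points in $J$. By uniform continuity, the number of nodes in $J$ has mean $\sum_{X_i\in J}v(X_i)+o(1)N_J+O(1)$. It depends on at most $N_J+1$ independent labels, each of which changes it by at most two. McDiarmid's inequality bounds the deviation by $C\sqrt{(N_J+1)\log n}$ for all these intervals, which gives (N2).

For (N3), note that $E\exp\{\frac12\log^+(h/|x-X_1|)\}\le1+Ch$. So the sum over all design points is at most $2Cnh+20\log n$, except with probability $n^{-10}$. Take a union bound over $x\in[-1,1]$ and $h\in(0,3]$ in $n^{-4}\mathbb Z$. For general $x\in[-1,1]$, all nodes but the nearest are at distance at least $n^{-3}/2$. Moving $x$ to the grid at most doubles these distances, which is offset by doubling $h$ and rounding it up. For $|x|>1$ the sum is no larger than at the nearer endpoint. ∎

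From now on we work on this event.

**Lemma 2.** *Let $J\subseteq[-1,1]$ be an interval containing $N\ge1$ nodes, and put $\omega_J(z)=\prod_{\zeta\in\mathcal Z\cap J}(z-\zeta)$. Let $\mu$ be a measure on $J$ with mass $N$ and density at most $2\bar\sigma$, and put $u_\mu(z)=\int\log|z-x|\,d\mu(x)$. Suppose that $0<\theta\le\frac12$ and $|\#(\mathcal Z\cap J')-\mu(J')|\le\theta n|J|$ for all intervals $J'\subseteq J$. Then, for $|z|\le2$,*
$$\Big|\log\frac{|\omega_J(z)|}{\operatorname{dist}(z,\mathcal Z\cap J)}-u_\mu(z)\Big|\le C\big(\sqrt\theta\,n|J|+\log n\big).$$
*At a node the quotient is read as $|\omega_J'(z)|$.*

*Proof.* Let $h=\max(\theta|J|,1/n)$. The function $x\mapsto\log\max(|z-x|,h)$ has total variation at most $2\log(1+1/\theta)$ on $J$. The two masses are equal, so integration by parts shows that its sum over the nodes and its $\mu$-integral differ by at most $2\theta\log(1+1/\theta)\,n|J|$.

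Removing the truncation changes the integral by at most $4\bar\sigma h$. The term of the nearest node lies in $[-\log n,\log3]$. By (N3), removing the truncation changes the sum of the other terms by at most $C(nh+\log n)$. ∎

### An extremal function

Fix $0<L\le5p$. Call a subharmonic function $u$ on $\mathbb C$ *admissible* if $u\le0$ on $[-1,1]$ and $u(z)\le L+p\log^+|z|$ everywhere.

**Lemma 3.** *There is a largest admissible function $U$, and $U\ge0$. Its Riesz measure in $\mathbb D$ is $\nu(x)\,dx$ for a continuous function $\nu$ on $(-1,1)$. With $d=1-|x|$ and absolute implied constants,*
$$U(z)=\pi\nu(x)\,|\operatorname{Im}z|\,(1+O(\theta))\quad\text{if }|z-x|\le\theta d,\ \theta\le\tfrac12,\tag{4}$$
$$\nu(x)\asymp\frac{L}{\sqrt{d(d+L/p)}}.\tag{5}$$

*Proof.* By the maximum principle, an admissible function is at most $p$ times the Green function of $\mathbb C\setminus[-1,1]$ with pole at infinity. That function is continuous and vanishes on $[-1,1]$. Hence the regularized supremum $U$ of all admissible functions is admissible and tends to zero on $[-1,1]$. It is non-negative and symmetric in both axes. Poisson modification shows that it is harmonic in $\mathbb D\setminus\mathbb R$.

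By reflection, $U=|H|$ in $\mathbb D$ for a harmonic function $H$ that is odd in $y=\operatorname{Im}z$ and non-negative for $y>0$. Thus $\pi\nu=\partial_yH$ on the real axis. Expand
$$H(x+dte^{i\phi})=\sum_{m\ge1}H_mt^m\sin m\phi,\qquad H_1=\pi d\,\nu(x).$$
Since $|\sin m\phi|\le m\sin\phi$ on $[0,\pi]$, we have $|H_m|\le mH_1$. The terms with $m\ge2$ are therefore bounded by $H_1|\sin\phi|\sum_{m\ge2}m^2t^m$, which proves (4). The formula for $H_1$ as a Fourier coefficient also gives $d\,\nu(x)\le C\sup_{B(x,d)}U$.

*Upper bound in (5).* Take $x\ge0$ and put $r_0=\min(1,L/p)$, so that $r_0\asymp L/p$. Since $U\le L$ in $\mathbb D$, we have $\nu\le CL/d$. On $B(1,r_0)$ we have $U\le2L$, and $U$ vanishes on one radius. Mapping the slit disc to a half disc by a square root gives $U(z)\le CL\sqrt{|z-1|/r_0}$. Hence $\nu\le CL/\sqrt{dr_0}$ for $d\le r_0/2$.

*Lower bound in (5).* Let $d\le1/12$ and $r_1=\max(12d,r_0)$. For $z=1+r_1te^{i\phi}$ with $t\le1$ and $|\phi|\le\pi$, put
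$$u(z)=\tfrac L{75}\sqrt t\,\big(\cos\tfrac\phi2+2t\cos\tfrac{3\phi}2\big)=\tfrac L{75}\sqrt t\,\cos\tfrac\phi2\,\big(1+2t(2\cos\phi-1)\big).$$
This function is harmonic off the slit, vanishes on it, and is at most $L/25$. On $t=1$ it is positive only where $\cos\phi>1/4$, and there $p\log|z|\ge pr_1/5\ge L/25$. So $\max(u,p\log^+|z|)$, extended by $p\log^+|z|$ outside $B(1,r_1)$, is admissible. Comparing normal derivatives at $x=1-d$ gives $\pi\nu(x)\ge L/(300\sqrt{dr_1})$.

Finally, (4) shows that the values of $\nu$ on $|x|\le11/12$ are comparable with one another. This covers $d>1/12$. ∎

The next lemma is the core of the argument. It finds nodes at which a fit can be altered cheaply, although the values there of any moderately sized polynomial nearly satisfy a linear relation.

**Lemma 4.** *There are $\xi,c_1,C_1>0$ such that the following holds on the event of Lemma 1. Let $L\le5p$ and $k:=L\min(1,p/n)\ge C_1\log n$. Then there is an interval $I\subseteq[-1,1]$ with these properties.*

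*(i) If $\|\beta\|_\infty\le e^L$, then $\max_i|f_\beta(X_i)|\le Cn^{12}k^2(1+\|f_\beta\|_{L^1})$.*

*(ii) Let $x_0\in I$, and let $\zeta_0$ be a point of $\mathcal Z\cap I$ nearest to it. There is a real polynomial $R$, non-negative on $\mathbb R$ and with $R(x_0)=1$, such that*
$$q_{x_0}(x)=R(x)\prod_{\zeta\in(\mathcal Z\cap I)\setminus\{\zeta_0\}}\frac{x-\zeta}{x_0-\zeta}$$
*has degree at most $p-1$ and $[q_{x_0}]_1\le e^{(1-c_1)L}$.*

*(iii) If $I\ne[-1,1]$, then $L\le Cn$, and there are consecutive nodes $\zeta_1<\zeta_2<\cdots$ in $I$ and weights $a_j$ of alternating sign, with $\max|a_j|=1$, such that*
$$|q_{\zeta_j}(X_i)|\le e^{-c_1k}\quad\text{whenever }X_i\notin I,\tag{6}$$
$$\Big|\sum_ja_jf_\beta(\zeta_j)\Big|\le e^{-c_1k}\big(1+\|f_\beta\|_{L^1}\big)\quad\text{whenever }\|\beta\|_\infty\le e^L.\tag{7}$$
*These nodes and weights depend on the data only through $\mathcal Z$.*

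*Proof.* Small constants $\delta,\epsilon,\theta,h,\xi$ are chosen in this order, and $C_1$ is chosen last. Put $\tau=1-n^{-5}$.

**Step 1: a growth bound.** Let $f=f_\beta$ with $\|\beta\|_\infty\le e^L$. Then $|f(\tau z)|\le n^5e^L\max(1,|z|)^p$. On $[-1,1]$, the terms of $f(\tau x)$ of degree above $2Ln^5$ contribute at most $n^5e^{-L}\le1$. Apply (2) to the remaining terms and use $L\le nk$. This gives
$$|f(\tau x)|\le B_f:=Cn^{12}k^2(1+\|f\|_{L^1})\quad\text{on }[-1,1].$$
Together with (N1), this proves (i). It also shows that $\log|f(\tau z)/B_f|$ is admissible, so
$$|f(z)|\le B_f\,e^{U(z/\tau)}.\tag{8}$$

**Step 2: moving mass inwards.** By (5) we can fix $\delta<1/4$ so that $\nu(x')\ge4(\bar\sigma/\underline\sigma)\nu(x)$ whenever $1-|x'|\le2\delta(1-|x|)$. On $\mathbb D$ define
$$\Gamma(z)=\int_{1-2\delta}^{1-\delta}\log\Big|\frac{1-tz}{z-t}\Big|\,dt,\qquad\epsilon=\frac{\min(1,\Gamma(0))}{6\pi},$$
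$$\Psi(z)=\max\{0,\ \Gamma(z)-\Gamma(0)+3\pi\epsilon|\operatorname{Im}z|\}.$$
The continuous function $\Psi$ vanishes near the unit circle, and we extend it by zero. Since $\Gamma$ is strictly increasing on $(-1,1-2\delta]$, we have $\Psi=0$ on $(-\infty,0]$ and $\Psi>0$ on $(0,1-2\delta]$. Also, $\Psi-\Gamma$ is a maximum of two subharmonic functions. Hence the Riesz measure of $\Psi$ is at least
$$3\epsilon\,1_{(0,1-2\delta)}\,dx-1_{[1-2\delta,1-\delta]}\,dx.$$

*Case A: $\nu\le(1-\epsilon)\sigma$ somewhere.* Let $x^*$ be such a point of largest modulus. By symmetry of the statement we may assume $x^*\ge0$. Put $d=1-x^*$, $I=[x^*,1]$ and
$$V(z)=(1-\epsilon)U(z)+\bar\sigma d\,\Psi\big((z-x^*)/d\big).$$
Continuity gives $\nu(x^*)=(1-\epsilon)\sigma(x^*)$, so (5) yields $nd\asymp k$. In particular $k\le Cn$. Combined with $L\le5p$, this gives $L\le Cn$.

*Case B: $\nu>(1-\epsilon)\sigma$ everywhere.* Put $x^*=0$, $d=1$, $I=[-1,1]$ and
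$$V(z)=(1-\epsilon)U(z)+\bar\sigma\big(\Psi(z)+\Psi(-z)\big).$$
Here (5) gives $L\ge cn$, hence $p\ge cn$ and $k\ge cn$.

In both cases $n|I|\le Ck$. On the part of $I$ within $2\delta d$ of $\pm1$, the Riesz measure of $V$ has density at least $4(1-\epsilon)^2\bar\sigma-\bar\sigma\ge2\bar\sigma$. On the rest of $I$ it has density at least $(1-\epsilon)^2\sigma+3\epsilon\bar\sigma$. Thus $V$ is non-negative and subharmonic, and its Riesz measure dominates $(1+\epsilon)\sigma1_I\,dx$. Since $V=(1-\epsilon)U$ outside $\mathbb D$, the maximum principle gives
$$V(z)\le(1-\epsilon)(L+p\log^+|z|).\tag{9}$$

**Step 3: proof of (ii).** Let $N=\#(\mathcal Z\cap I)$, and let $\mu$ be the multiple of $\sigma1_I\,dx$ with mass $N$. By (N2) the multiplier is $1+O(\xi)$, and Lemma 2 applies with $4\xi$ in place of $\theta$. So $\varphi=V-u_\mu$ is subharmonic when $\xi$ is small.

Take $F$ from (3) with $z_0=\tau x_0$. At infinity, $\varphi\le((1-\epsilon)p-N)\log|z|+O(1)$. Finiteness of the integral in (3) therefore forces $F$ to be a polynomial with $2\deg F<(1-\epsilon)p-N+2$. Set
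$$R(z)=F(\tau z)\,\overline{F(\tau\bar z)}.$$
Then $R\ge0$ on $\mathbb R$, $R(x_0)=1$ and $\deg q_{x_0}<(1-\epsilon)p+1\le p-1$.

For $|z|\le1+n^{-5}/2$, the disc $D_z=B(\tau z,n^{-5}/2)$ lies in $\mathbb D$. The function $\varphi$ is symmetric in the real axis, so (3) and the mean value inequality give
$$|R(z)|\le Cn^{10}\exp\{\sup\nolimits_{D_z}\varphi-\varphi(\tau x_0)\}.$$
As $\mu$ has density $O(n)$, the potential $u_\mu$ changes by $O(1)$ over distances $O(n^{-5})$. Apply Lemma 2 at $z$ and at $x_0$. The terms involving $u_\mu$ cancel, and we obtain
$$\log|q_{x_0}(z)|\le\sup\nolimits_{D_z}V-V(\tau x_0)+C(\sqrt\xi\,k+\log n).\tag{10}$$
Now use (9), $V\ge0$, $k\le L$ and Cauchy's estimates on $|z|=1+n^{-5}/2$. For small $\xi$ and large $C_1$ they give $[q_{x_0}]_1\le e^{(1-\epsilon/2)L}$.

**Step 4: proof of (6).** We are now in Case A. Let $h\le1/12$, $b=hd$ and $W=[x^*+b,x^*+5b]$. For $x_0\in W$, the point $(\tau x_0-x^*)/d$ lies in $[h/2,6h]$, where $\Psi$ is bounded away from zero. Hence $V(\tau x_0)\ge c_hk$.

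If $X_i\notin I$, then $V\le C$ on $D_{X_i}$. Indeed, (4), (5) and (N1) give $U\le CLn^3n^{-5}$ there, while $\Psi$ vanishes on $(-\infty,0]$ and is Lipschitz on $\{\operatorname{Re}z\le1/4\}$. For $\xi$ small in terms of $h$, inequality (10) now gives (6) for every node in $W$.

**Step 5: proof of (7).** Let $N_0=\#(\mathcal Z\cap W)$ and $\sigma_0=N_0/(4b)$, so that $N_0\asymp hk$. Given $\theta$, choose $h$ and $\xi$ small and $C_1$ large. By (N2) and uniform continuity of $\sigma/n$, Lemma 2 then applies on $W$ with $\mu_0=\sigma_01_W\,dx$, and $\sigma_0=(1+O(\theta))\sigma(x^*)$. For small $\theta$ and $h$, (4) gives
$$U(z/\tau)\le\pi(1-\epsilon/2)\sigma_0|\operatorname{Im}z|\quad\text{for }|z-x^*|\le6b.\tag{11}$$

The function $u_{\mu_0}-\pi\sigma_0|\operatorname{Im}z|$ is harmonic in the vertical strip over the interior of $W$. By symmetry it equals $\operatorname{Re}\Lambda$ for a holomorphic $\Lambda$ that is real on the real axis. With $x_1=x^*+3b$, put
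$$G(z)=\frac{1}{\omega_W(z)}\exp\Big\{\Lambda(z)-\frac{\epsilon\sigma_0}{4b}(z-x_1)^2\Big\}.$$
Take a rectangle around $x_1$ with horizontal sides on $\operatorname{Im}z=\pm b/2$. Place its vertical sides at distances between $b$ and $3b/2$ from $x_1$, and at least $n^{-3}/2$ from every node. This is possible by (N1).

Write $\mathcal E=C(\sqrt\theta N_0+\log n)$. By (8), (11) and Lemma 2, at each point $z=x+iy$ of the contour,
$$\log\frac{|f(z)G(z)|}{B_f}\le-\frac{\pi\epsilon\sigma_0}2|y|-\frac{\epsilon\sigma_0}{4b}\big((x-x_1)^2-y^2\big)+\mathcal E\le-\frac{\epsilon N_0}{16}+\mathcal E.$$

Let $\zeta_1<\zeta_2<\cdots$ be the enclosed nodes. The residues of $G$ at these nodes are real, and they alternate in sign because $\omega_W'(\zeta_j)$ does. The discrepancy bound on $W$ places a node within $C\theta b$ of $x_1$. By Lemma 2, its residue has modulus at least $e^{-C\mathcal E}$.

Let $a_j$ be the residues divided by their largest modulus. The residue theorem gives
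$$\Big|\sum_ja_jf(\zeta_j)\Big|\le B_f\,e^{-\epsilon N_0/16+C\mathcal E}.$$
This implies (7) when $\theta$ is small in terms of $\epsilon$ and $C_1$ is large. ∎

### Proof of Theorem 1

Let $\beta$ be as in the theorem. Put $f=f_\beta$, $L=\lceil\log\|\beta\|_\infty\rceil$ and $k=L\min(1,p/n)$. If $L>5p$, then (2) gives $\|f\|_{L^1}\ge e^{L-1-4p}\ge e^{L/5-1}$, which suffices.

Let $L\le5p$, so that Lemma 4 applies. Suppose that $\|f\|_{L^1}\le e^{c_2k}$, where $c_2$ is small in terms of $c_1$ and $\kappa$. We derive a contradiction, taking the constant $C$ of the theorem large in terms of $c_2$.

By (i), $|f(X_i)|\le S:=e^{2c_2k}$ for all $i$. In regression we also have $\max|Y_i|\le n^2\le S$, except with probability $\kappa/n$. The triangle inequality and the fact that $\beta$ is undominated give the following principle.

(∗) If $0<t\le1$, $\deg q\le p$ and $[q]_1<te^{L-1}$, then $(1-t)f+q$ has strictly larger empirical risk than $f$.

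We use $t=e^{-c_1k/2}$ or $t=1$. Every $q$ below has $[q]_1\le Cn^4Se^{(1-c_1)L}$, which is less than $te^{L-1}$ because $k\le L$.

**Step 1: regression.** If $I=[-1,1]$, then $q=\sum_iY_iq_{X_i}$ interpolates the data. This contradicts (∗) with $t=1$.

Otherwise let $t=e^{-c_1k/2}$ and let $y_j$ be the response at $\zeta_j$. Take $q=(y_j-(1-t)f(\zeta_j))\,q_{\zeta_j}$. The new function fits $y_j$ exactly. By (ii) and (6), every other fitted value moves by at most $CSt$. On the relevant range $\rho$ has Lipschitz constant $CS^\kappa$. Hence (∗) gives
$$\rho(y_j-f(\zeta_j))\le CnS^{\kappa+1}t\le e^{-c_1k/4}.$$
So $|y_j-f(\zeta_j)|\le Ce^{-c_1k/(4\kappa)}$ for every $j$, and (7) yields $|\sum_ja_jy_j|\le n^{-2}$.

This last inequality involves $\beta$ only through the integer $L$. Given the design, the weights are fixed, the responses are independent and one weight has modulus one. The sum therefore has a density bounded by $\kappa$, and the inequality has probability at most $2\kappa n^{-2}$. A union bound over $L\le Cn$ excludes it with probability at least $1-C/n$.

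**Step 2: binary response.** For a design point $x_0\in I$ with label $y_0$, let $\zeta_0$ be as in (ii). Put $\zeta'=\zeta_0+n^{-3}/2$ and
$$Q_{x_0}(x)=y_0\,q_{x_0}(x)\,\frac{x-\zeta'}{x_0-\zeta'}.$$
The labels of two design points $u<u'$ differ exactly when $[u,u')$ contains an odd number of nodes. Since $R\ge0$, it follows that $Y_iQ_{x_0}(X_i)\ge0$ for all $X_i\in I$. Also $y_0Q_{x_0}(x_0)=1$. The linear factor has coefficient norm at most $4n^3$.

If $I=[-1,1]$, then $q=S\sum_iQ_{X_i}$ satisfies $Y_iq(X_i)\ge S\ge Y_if(X_i)$ for all $i$. This contradicts (∗) with $t=1$.

Otherwise fix $u_0>0$ with $\rho(2u_0)<\rho(u_0)$, and let $y_j$ be the label at $\zeta_j$. Suppose $y_jf(\zeta_j)\le u_0$. Take $t=e^{-c_1k/2}$ and $q=(S+2u_0)Q_{\zeta_j}$. The loss at $\zeta_j$ falls by at least $\rho(u_0)-\rho(2u_0)$. The other losses rise by at most $Cn^4St=o(1)$ in total, which contradicts (∗).

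Thus $y_jf(\zeta_j)>u_0$ for every $j$. The labels of consecutive nodes alternate, and so do the $a_j$. Therefore $|\sum_ja_jf(\zeta_j)|\ge u_0$, which contradicts (7).

In both models we conclude that $\|f\|_{L^1}>e^{c_2k}$. ∎

### Proof of Corollary 1

a) By Theorem 1, either $\|f_\beta\|_{L^1}\ge n$ or $\|\beta\|_\infty\le e^M$. In the first case the error is at least $n/2\ge\mathcal A_{3M}(f^0)$. In the second, the terms of degree above $3M$ contribute at most $e^M2^{-3M}\le e^{-M}$ on $[-\frac12,\frac12]$.

b) For every large $n$, the same alternative provides a vector with $\|\beta\|_\infty\le n^C$ and $\|f_\beta-f^0\|_{L^1}\le Cn^{-\alpha}$. Fix $b<1$ and take $n=2^j$. Truncation gives polynomials of degree $O(j)$ within $C2^{-\alpha j}$ of $f^0$ in $L^1[-b,b]$. By (2) they converge uniformly on $[-b,b]$ at a geometric rate. Bernstein's theorem on geometric polynomial approximation shows that the limit is analytic there. ∎

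### Proof of Theorem 2

**Step 1: lower bounds.** For small $c$, the function $f_m(x)=cm^{-r}\sin(4\pi mx)$ lies in $\mathcal H_r$ and has $2m$ periods in $[-\frac12,\frac12]$. A polynomial of degree at most $m$ keeps its sign on at least $m$ of them. Hence $\mathcal A_m(f_m)\ge c'm^{-r}$.

Taking $m=p$ and using (1) gives the lower bound $cp^{-2r}$. Taking $m=3M$ and using Corollary 1a) gives $cM^{-2r}$.

The bound $cn^{-2r/(2r+1)}$ holds for every estimator, by (1) and the usual minimax argument (Tsybakov, 2009, Theorem 2.5 and Section 2.6). That argument uses $2^{m/8}$ sums of bumps of height $cm^{-r}$, separated by $c'm^{-r}$ in $L^1$, with $m\asymp n^{1/(2r+1)}$. In both models their Kullback–Leibler divergences are at most $Cc^2nm^{-2r}$. Taking the largest of the three bounds proves a).

**Step 2: tuning.** Put $a=1$ in part b). Choose an integer $m\le p$ as follows.

1. If $a=1$ and $p\le n^{1/(2r+1)}$, take $m=p$.
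2. If $a=1$ and $n^{1/(2r+1)}<p\le n/\log^3n$, take $m=\lceil\min\{n^{1/(2r+1)},n/(p\log^2n)\}\rceil$.
3. If $a<1$, take $m=\lceil n^{1/(2r+1)}\rceil$.
4. If $a=1$ and $p>n/\log^3n$, take $m=\lfloor(\log n)/24\rfloor$.

Let $\lambda_1=a^me^{-3m}$. Jackson's theorem gives a polynomial $g$ of degree at most $m$ with $\sup|g-f^0|\le Cm^{-r}$. By (2), its penalty is at most $Ce^{-m}$. Compare $\hat f$ with $g$ and with zero. With probability tending to one,
$$P_n\rho_{\hat f}\le P_n\rho_g+Ce^{-m},\qquad P_n\rho_{\hat f}+\lambda_1\|\hat\beta\|_1\le C.\tag{12}$$

**Step 3: reduction to a small space in cases 1–3.** We find a deterministic linear space $\mathcal S$ containing a function $u$ with $\sup|\hat f-g-u|\le Ce^{-m}$. Let $D$ be its dimension and $\mathcal K$ its reproducing kernel in $L_2(P)$, and put $K=\sup_x\mathcal K(x,x)$.

In case 1, take the polynomials of degree at most $p$. In case 3, truncation at degree $Cm$ suffices by (12). In both cases $D\le Cm$, and $K\le Cm^2$ by (2).

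In case 2, cut $[-1,1]$ at $\pm(1-2^{-j})$ for $0\le j\le J$, where $m/(2p)<2^{-J}\le m/p$. Around the midpoint of each piece, draw the disc whose radius is the length of the piece. It lies in $|z|\le1+m/p$, where $|\hat f-g|\le Ce^{4m}$. The Taylor polynomial of degree $8m$ therefore has error at most $Ce^{-m}$ on the piece. Let $\mathcal S$ be the corresponding space of piecewise polynomials. Then $D\le Cm\log n$, and (2) gives $K\le Cm^2/(m/p)=Cpm$.

In all three cases $K\log n/n\to0$. Moreover, (12) gives
$$P_n\rho_{g+u}\le P_n\rho_g+Ce^{-m}.\tag{13}$$
We show next that
$$\Xi(\hat f)=O_P(m^{-2r}+D/n).\tag{14}$$

**Step 4: proof of (14).** Consider first quadratic loss. Expand (13) and project the noise onto the values of $\mathcal S$ at the design points. This gives $P_nu^2=O_P(m^{-2r}+D/n)$. By Theorem 1 of Cohen, Davenport and Leviatan (2013), $\|u\|^2\le2P_nu^2$ throughout $\mathcal S$ with probability at least $1-2De^{-cn/K}$. This proves (14).

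For logistic loss we use the convexity argument of van de Geer (2008). Let $\eta=A(m^{-2r}+D/n)$ with $A$ large, and let $\mathcal C=\{u'\in\mathcal S:P\psi(u')\le\eta\}$. With independent random signs $e_i$, put $T(x)=n^{-1}\sum_ie_i\mathcal K(X_i,x)$. For $u'\in\mathcal C$, splitting at $|u'|=1$ gives
$$\Big|n^{-1}\sum_ie_iu'(X_i)\Big|=|P(u'T)|\le\sqrt\eta\,\|T\|+\eta\sup|T|.$$
Here $E\|T\|^2=D/n$. For fixed $x$, the variables $e_i\mathcal K(X_i,x)$ have modulus and variance at most $K$. By Markov's inequality for polynomials, $\sup|T|$ is at most twice the maximum over a grid of $n^C$ points. Bernstein's inequality then gives $E\sup|T|\le C\sqrt{K\log n/n}\to0$. By symmetrization and contraction,
$$Z:=\sup_{u'\in\mathcal C}|(P_n-P)(\rho_{g+u'}-\rho_g)|\quad\text{satisfies}\quad EZ\le C\eta\,(A^{-1/2}+o(1)).$$

If $u\notin\mathcal C$, choose $t\in(0,1)$ with $P\psi(tu)=\eta$. By convexity, (13) also holds for $tu$. Since $\psi(x+y)\le2\psi(x)+2\psi(y)$, we get
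$$c\eta-Cm^{-2r}\le\Xi(g+tu)\le Z+Cm^{-2r}.$$
For large $A$, this has probability at most $CA^{-1/2}+o(1)$. This proves (14).

**Step 5: case 4.** By (12), the coefficients of $\hat f$ and $g$ lie in an $\ell_1$-ball of radius $Cn^{1/8}$. Each $x^j$ is bounded by one and has total variation at most two. Summation by parts along the ordered design and Doob's inequality give
$$E\sup_{j\ge0}\Big|n^{-1}\sum_ie_iX_i^j\Big|+E\sup_{j\ge0}\Big|n^{-1}\sum_ie_iY_iX_i^j\Big|\le Cn^{-1/2}.$$
Symmetrize, and then expand the square for quadratic loss or use contraction for logistic loss. In both cases $|(P_n-P)\rho_{f_\beta}|=O_P(n^{-1/4})$ uniformly over the ball, for every $p$. So (12) gives $\Xi(\hat f)=O_P((\log n)^{-2r})$.

**Step 6: collecting the rates.** In cases 1 and 3 we have $D/n\le Cm^{-2r}$, so (14) gives $p^{-2r}$ and $n^{-2r/(2r+1)}$ respectively. In cases 2 and 4 we have $m\ge c\,m_{n,p}/\log^3n$, and in case 2 also $D/n\le Cn^{-2r/(2r+1)}\log n$. Finally, $m_{n,p}=\log n$ when $p\ge n$ and $n$ is large. This proves b) and c). ∎
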